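# Subpolynomial Rates for the Invertible Part of a Discontinuous Nonlinearity in Wiener System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a Wiener system with white Gaussian input and nondegenerate white Gaussian noise acting before the nonlinear element. The characteristic is an arbitrary Borel function. Given a value which it takes at only one point $v$, we estimate that point. The rate $n^{-1/4}$ has been stated for the kernel estimate when the characteristic is Lipschitz near $v$ and has a nonzero derivative there. We show that this estimate can converge arbitrarily slowly, and that no estimate has a polynomial rate under these assumptions. Accuracy is limited by discontinuities away from $v$. If they lie in a closed set $S$ not containing $v$, one algorithm has, at almost every such value, error at most $\exp\{-R\sqrt{\kappa\log n}\}$ with probability tending to one, for every $R<M_S(v)$. Here $M_S$ is the least harmonic majorant of $|\mathrm{Im}\,z|$ outside $S$, and $\kappa$ is an explicit function of the signal-to-noise ratio. The algorithm does not know $S$, the stable dynamics, or the variances. If $S$ consists of intervals with lengths bounded below and gaps bounded above, no estimate can improve the exponent for all such characteristics.

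**Keywords—** System identification, Wiener system, inverse regression, lower bounds, convergence rate.

## I. Introduction

In a Wiener system, the output of a linear filter passes through a memoryless characteristic $m$. When the input is Gaussian, its regression on the output is proportional to the inverse of $m$. Greblicki built nonparametric algorithms on this fact, first for invertible differentiable characteristics [8], [9]; see also [11]. In [10] he admitted every Borel characteristic and estimated its invertible part, i.e., the inverse at those values $y$ which have exactly one preimage $v$. Section V of [10] states the rate $n^{-1/4}$ for every $m$, at almost every such $y$ for which $m$ is Lipschitz near $v$ and $m'(v)\ne0$.

Later work on noninvertible characteristics concerns other settings. Pawlak, Hasiewicz and Wachel [15] treat finite memory and noise added to the output. Song and Chen [16] admit inner noise and recover polynomial characteristics consistently. Meister [14] finds logarithmic rates in the related Berkson regression problem under global smoothness. We know of no lower bound for the problem posed in [10].

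Since the assumptions of [10] give a smooth branch and a unique preimage, one might expect that $n^{-1/4}$ can be improved. We show that it cannot be attained. The kernel estimate has no rate at all (Theorem 4.1). Every other estimate misses all polynomial rates for some fixed characteristic (Theorem 4.2). That characteristic is a $C^\infty$ diffeomorphism on an interval, and all but countably many values of this branch are taken nowhere else.

We also find the rate which replaces $n^{-1/4}$. Let the input of the nonlinearity have variance one, of which $\rho^2$ is due to the signal, and let $m$ be continuous outside a closed set $S$. The rate is

$$\exp\left\{-\big(M_S(v)+o(1)\big)\left(\frac{2\log n}{\sqrt{1-\rho^4}\,\operatorname{arcosh}\rho^{-2}}\right)^{1/2}\right\}. \tag{1.1}$$

If continuity is assumed only on $(a,b)$, then $M_S(v)=\sqrt{(v-a)(b-v)}$. The upper bound (Theorem 5.1) holds for every closed $S$ not containing $v$. The matching lower bound holds, along a subsequence of sample sizes, for the regular sets defined below.

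## II. Identification Problem

The system is

$$W_i=\sum_{j\ge1}k_jU_{i-j},\qquad V_i=W_i+Z_i,\qquad Y_i=m(V_i).$$

Here $\{U_i\}$ and $\{Z_i\}$ are independent, centered, white Gaussian processes with positive variances $\sigma_U^2,\sigma_Z^2$, and $m$ is Borel. The impulse response $k=(k_j)$ decays geometrically, as it does for every asymptotically stable state equation. We observe $(U_i,Y_i)$, $0\le i\le n$.

We assume $k_1\neq0$, which the kernel estimate also needs. Since a gain can be moved between the subsystems, we normalize

$$\operatorname{var}V_i=1,\qquad k_1>0 .$$

Put $\rho=\sigma_U\|k\|\in(0,1)$, $\beta=\sigma_U^2k_1$, and

$$\kappa=\frac{2}{\sqrt{1-\rho^4}\,\operatorname{arcosh}\rho^{-2}},\qquad \omega_n=\sqrt{\kappa\log n}. \tag{2.1}$$

We write $\gamma$ for the standard normal law, $\varphi$ for the density of $Z_i$, and $\lambda$ for the law of $Y_i$. Let $D$ be the set of values $y$ having exactly one preimage $v=m_D^{-1}(y)$. An estimate of $v$ is a sequence $\tilde v_n(y)$ of jointly measurable functions of $y$ and the observations. The quantity estimated in [10] is $\beta v$, and our bounds apply to it as well.

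For a closed set $S\subsetneq\mathbb R$, let $M_S$ be the least harmonic majorant of $|\mathrm{Im}\,z|$ in $\mathbb C\setminus S$. If there is none, put $M_S=\infty$. This is the classical Phragmén–Lindelöf, or Martin, function; see [6], [12, Ch. VIII]. It is positive outside $S$.

The components of $\mathbb R\setminus S$ are called gaps. We call $S$ *regular* if its components have lengths at least some $\ell>0$ and its gaps have lengths at most some $\ell'<\infty$.

Let $H_l$ be the orthonormal Hermite polynomials for $\gamma$, and write $f_l=\int fH_l\,d\gamma$. For $0\le t\le1$ and a standard normal $\xi$, put

$$T_tf(x)=Ef\big(tx+\sqrt{1-t^2}\,\xi\big),\qquad\text{so that}\qquad (T_tf)_l=t^lf_l .$$

Positive constants $c,C$ may change from line to line and do not depend on $n$.

## III. Identification Algorithm

Let $d=\lceil\log^2n\rceil$ and $X_i=(U_{i-1},\dots,U_{i-d})$. The first block of data has indices $d\le i\le n/2$, and the second has $n/2+d<i\le n$. By Lemma A.1, statements in probability may be verified in a system with memory $d$. There the blocks are independent and the variance bound (A.1) holds. We use this without further mention.

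### A. The linear subsystem

Let $\hat\sigma^2$ be the average of $U_{i-1}^2$ over the first block. Let $\hat x$ be the average of those $X_i$ in that block for which $|Y_i-y|\le n^{-1/2}$. This is the inverse regression estimate of [10], applied to $d$ lags. Put

$$\hat c=\operatorname{sign}(\hat x_1)\,\hat x/\|\hat x\|,\qquad \hat p=\operatorname{sign}(\hat x_1)\,\|\hat x\|/\hat\sigma .$$

If $\hat x$ is undefined or $\hat x_1=0$, take $\hat c=(1,0,\dots,0)$ and $\hat p=0$. Vectors are padded with zeros when compared with $k$.

*Lemma 3.1:* For almost every $(\lambda)$ $y\in D$, we have $\|\hat c-k/\|k\|\|=O_P(n^{-1/5})$ and $\hat p\to\rho v$ in probability.

*Proof:* Let $A_n=\{|Y_0-y|\le n^{-1/2}\}$. For almost every $y\in D$, the conditional law of $V_0$ given $Y_0=y$ is concentrated at $v$, and $v\ne0$. By differentiation of measures [18, Ch. 10], for almost every such $y$,

$$P(A_n)\ge cn^{-1/2},\qquad v_n:=E\{V_0|A_n\}\to v,\qquad E\{V_0^2|A_n\}\to v^2 .$$

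Moreover, $E\{X_0|V_0\}=\sigma_U^2(k_1,\dots,k_d)V_0$ and $E\{\|X_0\|^2|V_0\}\le\sigma_U^2(d+V_0^2)$. Applying (A.1) to the numerator and denominator of $\hat x$ gives

$$\hat x=\sigma_U^2v_n(k_1,\dots,k_d)+O_P(dn^{-1/4}).$$

Since $\hat\sigma\to\sigma_U$, both assertions follow. ■

### B. The nonlinear subsystem

Let $\chi=1\{m>y\}$. For $0\le l\le d$, let $\hat a_l$ be the average, over the second block, of

$$H_l(\langle\hat c,X_i\rangle/\hat\sigma)\,1\{Y_i>y\}.$$

Put $\rho_n=\sigma_U\langle\hat c,k\rangle$.

*Lemma 3.2:* $\sum_{l\le d}(\hat a_l-\rho_n^l\chi_l)^2=O_P(d^2/n)$.

*Proof:* Given the first block, $\langle\hat c,X_i\rangle/\sigma_U$ and $V_i$ are jointly normal, with unit variances and correlation $\rho_n$. Hence, with $\sigma_U$ in place of $\hat\sigma$, the averages have means $\rho_n^l\chi_l$, and (A.1) gives the assertion. Next,

$$H_l(tx)=\sum_{0\le j\le l/2}t^{l-2j}\frac{(t^2-1)^j}{2^jj!}\sqrt{\frac{l!}{(l-2j)!}}\,H_{l-2j}(x).$$

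The square root is at most $d^j$. So, if $d|t-1|\le1$, scaling by $t$ multiplies the vector of averages by a matrix within $Cd|t-1|$ of the identity in operator norm. Take $t=\sigma_U/\hat\sigma=1+O_P(n^{-1/2})$. ■

A *candidate* $(r,f,w)$ consists of a rational $r\in(0,1)$, a $\{0,1\}$-valued step function $f$ with finitely many jumps, all rational, and one marked jump $w$. Let $\Lambda$ be the set of its other jumps. The candidate is *admissible* if

$$\sum_{l\le d}(\hat a_l-r^lf_l)^2\le\tau_n^2,\qquad \tau_n=d^2n^{-1/2}. \tag{3.1}$$

Its cost is

$$2|w-\hat p/r|+\Gamma(\Lambda),\qquad \Gamma(\Lambda)=\int e^{-\operatorname{dist}(x,\Lambda)}d\gamma(x),\quad\Gamma(\emptyset)=0. \tag{3.2}$$

In a fixed enumeration, take the first admissible candidate whose cost is within $1/n$ of the infimum over admissible candidates. Denote it by $(\hat\rho,\hat\chi,\hat v)$. The estimate is $\hat v=\hat v_n(y)$. If no candidate is admissible, put $\hat v=\hat\rho=0$.

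## IV. Lower Bounds

### A. The kernel estimate

The estimate of $\beta v$ in [10] is

$$\hat\mu(y)=\sum_{i=1}^nU_{i-1}K\Big(\frac{y-Y_i}{h}\Big)\Big/\sum_{i=1}^nK\Big(\frac{y-Y_i}{h}\Big).$$

As there, $K\ge0$ is bounded, has bounded support, and is bounded away from zero on some $[-r,r]$. The bandwidth $h=h(n)$ satisfies $h\to0$ and $nh^2\to\infty$.

*Theorem 4.1:* For every positive sequence $\varepsilon_n\to0$, there is a bounded Borel $m$ with the following properties. It equals the identity on $(0,1)$, every nondyadic $y\in(0,1)$ belongs to $D$, and

$$P\{|\hat\mu(y)-\beta y|>\varepsilon_n\}\to1$$

for every $y\in(0,1)$ and all $K,h$ as above.

*Proof:* Put $t_j=1/j+\sup_{n\ge j}\sqrt{\varepsilon_n}$. Split $[2,3)$ into intervals $I_{j,i}$, $j\ge1$, $0\le i<2^j$, with $\gamma(I_{j,i})$ proportional to $(t_j-t_{j+1})2^{-j}$. Let $m=i2^{-j}$ on $I_{j,i}$, let $m(x)=x$ on $(0,1)$, and let $m=-1$ elsewhere.

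Fix $y$, write $K_0=K((y-Y_0)/h)$, and let $j_n$ be the least $j$ with $2^{-j}\le rh$. Then $j_n=O(\log n)$ and $h=o(t_{j_n})$. For large $n$ and every $j\ge j_n$, at least $rh2^j$ of the points $i2^{-j}$ are within $rh$ of $y$. Therefore

$$A:=E\big[K_0\,1\{2\le V_0<3\}\big]\ge cht_{j_n},$$

and consequently

$$\frac{E[(V_0-y)K_0]}{EK_0}\ge\frac{A-Ch^2}{A+Ch}\ge ct_{j_n}.$$

Also $EK_0\ge ch$, and $V_0$ is bounded on $\{K_0>0\}$. So (A.1) gives

$$\hat\mu(y)=\beta E[V_0K_0]/EK_0+O_P(n^{-1/4}\log n).$$

For large $n$, $t_{j_n}$ exceeds both $c/\log n$ and $\sqrt{\varepsilon_n}$. The theorem follows. ■

### B. Arbitrary estimates

Fix a regular set $S$ and one of its gaps $(a,b)$, and write $M=M_S$. Let $\mathcal M$ consist of the characteristics $m=(u,g)$ of the following form.

- On $(a,b)$, $m=u^{-1}$, where $u\in C^\infty[a,b]$, $u'>0$, $u(a)=a$ and $u(b)=b$.
- On $S$, $m=g$, where $g:S\to[a,b]$ is Borel and takes countably many values.
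- On the other gaps, $m=b$.

Such an $m$ is continuous outside $S$. All but countably many $y\in(a,b)$ belong to $D$, with $m_D^{-1}(y)=u(y)$. At all these points, $m$ satisfies the local assumptions of [10].

We use the $C^\infty$ topology for $u$ and the distance $\gamma\{g\ne\tilde g\}$ for $g$, identifying functions equal almost everywhere. The first factor is open in a complete metric space. The second is complete, by the Borel–Cantelli lemma. Hence $\mathcal M$ is a Baire space.

Fix an estimate $\tilde v_n$. It may depend on $S$, $a$, $b$, $k$, $\sigma_U$ and $\sigma_Z$. Put

$$\Psi_{n,\varepsilon}(m)=\int_a^bP_m\Big\{|\tilde v_n(y)-u(y)|\le e^{-(M(u(y))+\varepsilon)\omega_n}\Big\}\,dy .$$

*Lemma 4.1:* For every $\varepsilon>0$ and every nonempty open $\mathcal O\subset\mathcal M$, we have $\inf_{\mathcal O}\Psi_{n,\varepsilon}\to0$ as $n\to\infty$.

*Proof:* We move the branch, hide the move with a randomized characteristic on $S$, and then remove the randomization. Fix $(u,g)\in\mathcal O$ and a small $\eta>0$. Write $\omega=\omega_n$ and $\epsilon=\varepsilon/4$.

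*Step 1: a reproducing kernel.* With $q,s,\psi_l$ as in Appendix A, let

$$N=\left\lceil\frac{\log n+(\log n)^{2/3}}{\log(1/q)}\right\rceil,\qquad\text{so that}\quad \sqrt{2N}/s\sim\omega .$$

Let $L(t,x)$ be the reproducing kernel of $\mathcal H_N=\operatorname{span}(\psi_0,\dots,\psi_N)$ in the inner product of $L^2(S)$. Thus

$$\psi_l(t)=\int_SL(t,x)\psi_l(x)\,dx,\qquad l\le N. \tag{4.1}$$

Lemma B.2 bounds the norms of evaluation and differentiation on this space. It gives, for large $n$, $t\in[a,b]$ and $x\in S$,

$$|L(t,x)|+|\partial_tL(t,x)|\le2e^{(M(t)+2\epsilon)\omega},\qquad\|L(t,\cdot)\|_{L^2(S)}\le e^{C\omega}. \tag{4.2}$$

Define

$$R(t,w)=\varphi(t-w)-\int_SL(t,x)\varphi(x-w)\,dx .$$

Apply Lemma A.2 to the measure $\delta_t-1_SL(t,x)\,dx$. The terms with $l\le N$ vanish by (4.1). Hence, by (4.2),

$$\sup_{a\le t\le b}ER^2(t,W_0)\le q^Ne^{C\omega}=o(1/n). \tag{4.3}$$

*Step 2: moving the branch.* Take a smooth $\zeta:(a,b)\to[0,1]$ with compact support, equal to one outside a set of length $\eta$. For $|\theta|\le1$, put

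$$u_\theta(y)=u(y)+\theta\zeta(y)e^{-(M(u(y))+3\epsilon)\omega}.$$

The function $M$ is smooth on $(a,b)$, so $u_\theta\to u$ in $C^\infty$, uniformly in $\theta$. For large $n$, $\omega M$ varies by at most one between $u(y)$ and $u_\theta(y)$. Set

$$\Delta_\theta(y,x)=u_\theta'(y)L(u_\theta(y),x)-u'(y)L(u(y),x).$$

By (4.2), $|\Delta_\theta|\le C\omega e^{-\epsilon\omega}$ on $[a,b]\times S$. A change of variables shows that $\int_a^b\Delta_\theta(y,x)\,dy=0$. Therefore, for large $n$,

$$p_\theta(y|x)=\frac1{b-a}-\frac{\Delta_\theta(y,x)}\eta$$

is a probability density on $(a,b)$ for every $x\in S$.

*Step 3: a randomized system.* Outside $S$, let the nonlinear element act as $(u_\theta,g)$. When $V_i=x\in S$, let it return $g(x)$ with probability $1-\eta$, and otherwise a fresh draw from $p_\theta(\cdot|x)$. Denote the law of the observations by $Q_\theta$.

Given $W_i=w$, the law of $Y_i$ has an atomic part independent of $\theta$. Its remaining part has density

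$$f_\theta(y|w)=u_\theta'(y)\varphi(u_\theta(y)-w)+\eta\int_Sp_\theta(y|x)\varphi(x-w)\,dx .$$

Since $S$ is regular, $f_0(y|w)\ge c\eta$ for all $y\in(a,b)$ and all real $w$. Moreover,

$$f_\theta(y|w)-f_0(y|w)=u_\theta'(y)R(u_\theta(y),w)-u'(y)R(u(y),w).$$

Given the whole input process, the outputs are independent. The Kullback–Leibler divergence of $Q_\theta$ from $Q_0$ is therefore at most

$$(n+1)\,E\int_a^b\frac{(f_\theta-f_0)^2}{f_0}(y|W_0)\,dy .$$

By (4.3), this tends to zero uniformly in $\theta$. So does the total variation distance.

Suppose $\zeta(y)=1$. For any fixed value of $\tilde v_n(y)$, the event

$$A_{\theta,y}=\Big\{|\tilde v_n(y)-u_\theta(y)|\le e^{-(M(u_\theta(y))+4\epsilon)\omega}\Big\}$$

holds only for a set of $\theta$ of length at most $Ce^{-\epsilon\omega}$. Replace $Q_\theta$ by $Q_0$ and average over $\theta$ and $y$. We find, for every large $n$, a $\theta$ such that

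$$\int_a^bQ_\theta(A_{\theta,y})\,dy\le2\eta. \tag{4.4}$$

*Step 4: removing the randomization.* Fix these $n$ and $\theta$. Cut $S$ into cells by a fine grid and choose a point $x_I$ in each cell $I$. Independently for each cell, with probability $\eta$, replace $g$ on $I$ by a single constant drawn from $p_\theta(\cdot|x_I)$. The resulting function $\tilde g$ takes countably many values, and $E\gamma\{\tilde g\ne g\}\le\eta$.

As the mesh tends to zero, the probability that two of $V_0,\dots,V_n$ share a cell tends to zero. When they do not, the corresponding draws are independent. Also, $p_\theta(y|x)$ is uniformly continuous in $x$, uniformly in $y$. Hence the law of the observations under $(u_\theta,\tilde g)$, averaged over $\tilde g$, tends to $Q_\theta$ in total variation.

By (4.4), a fine enough grid gives $E\Psi_{n,\varepsilon}(u_\theta,\tilde g)\le3\eta$. By Markov's inequality, some realization has both $\Psi_{n,\varepsilon}\le9\eta$ and $\gamma\{\tilde g\ne g\}\le3\eta$. It belongs to $\mathcal O$ when $\eta$ is small and $n$ is large. As $\eta$ is arbitrarily small, the lemma is proved. ■

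*Theorem 4.2:* Let $S$ be regular and let $(a,b)$ be one of its gaps. For every estimate $\tilde v_n$, there is a dense $G_\delta$ set of characteristics $m\in\mathcal M$ with the following property. Along some sequence $n_j\to\infty$ depending on $m$,

$$P_m\Big\{|\tilde v_{n_j}(y)-v|>e^{-(M_S(v)+\varepsilon)\omega_{n_j}}\Big\}\to1,\qquad v=m_D^{-1}(y),$$

for Lebesgue almost every $y\in(a,b)$ and every $\varepsilon>0$.

*Proof:* For fixed $n$, the total variation distance between the laws of the observations under $(u,g)$ and $(\tilde u,\tilde g)$ is at most

$$(n+1)\Big[\gamma\{g\ne\tilde g\}+E\int_a^b\big|u'\varphi(u-W_0)-\tilde u'\varphi(\tilde u-W_0)\big|\,dy\Big].$$

Thus the law depends continuously on $m$. By Fatou's lemma, $\Psi_{n,\varepsilon}$ is upper semicontinuous. The set

$$\mathcal O_j=\{m:\Psi_{n,1/j}(m)<2^{-j}\text{ for some }n\ge j\}$$

is therefore open, and it is dense by Lemma 4.1. For $m\in\bigcap_j\mathcal O_j$, there are $n_j\ge j$ with $\sum_j\Psi_{n_j,1/j}(m)<\infty$. The integrands then tend to zero almost everywhere. ■

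The values $y$ in the theorem form a set of positive $\lambda$-measure. At none of them is the error $O_P(n^{-\alpha})$, for any $\alpha>0$. Dividing by the fixed number $\beta$ gives the same bound for estimates of $\beta v$.

## V. Convergence of the Identification Algorithm

Let $m$ be any Borel function which is continuous at every point outside a closed set $S$. Regularity of $S$ is no longer assumed.

Fix $y\in D$ for which Lemma 3.1 holds and $v\notin S$. On each side of $v$, and close to it, $m-y$ has a constant sign. If the two signs agree, $v$ is a strict local extremum. There are only countably many such points, and their values in $D$ form a $\lambda$-null set. We may thus assume that $\chi$ has an isolated unit jump at $v$.

Let $\Lambda_0$ be the set of points other than $v$ having no neighborhood on which $\chi$ is almost everywhere constant. It is closed. Since $m$ takes the value $y$ only at $v$, we have $\Lambda_0\subset S$.

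By Lemmas 3.1 and 3.2, there are $\eta_n\to0$ such that, with probability tending to one,

$$|\rho_n-\rho|+|\hat p-\rho v|\le\eta_n,\qquad\sum_{l\le d}(\hat a_l-\rho_n^l\chi_l)^2\le\tau_n^2/4. \tag{5.1}$$

From now on we consider an arbitrary sequence of outcomes satisfying (5.1), so the argument is deterministic. Let $\hat\Lambda$ be the set of unmarked jumps of $\hat\chi$. We say that closed sets converge if their distance functions, with values in $[0,\infty]$, converge pointwise. Every sequence of closed sets has a convergent subsequence, and $\Gamma$ is continuous under this convergence.

*Lemma 5.1:* We have $\hat\rho\to\rho$, $\hat v\to v$, $\hat\Lambda\to\Lambda_0$, and $\hat\chi\to\chi$ weakly in $L^2(\gamma)$.

*Proof:* The function $\chi$ can be approximated in $L^2(\gamma)$ by candidate step functions having one jump arbitrarily close to $v$ and all others arbitrarily close to $\Lambda_0$. With $r$ close to $\rho_n$, these are admissible by (5.1). Hence the selected cost is at most $\Gamma(\Lambda_0)+o(1)$. Note that $\Gamma(\Lambda_0)<1$.

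Pass to a subsequence on which $\hat\rho\to r$, $\hat\Lambda\to\Lambda$, and $\hat\chi\to f$ weakly. By (3.1), $r^lf_l=\rho^l\chi_l$ for every $l$. If $r<\rho$, then $\chi=T_{r/\rho}f$ has a continuous version, contrary to its jump. So $r\ge\rho$. The cost then bounds $\hat v$, and we may assume $\hat v\to w$.

On every interval disjoint from $\Lambda\cup\{w\}$, $f$ is the constant zero or one. If $r>\rho$, then $f=T_{\rho/r}\chi$ lies strictly between zero and one. This forces $\Lambda=\mathbb R$ and $\Gamma(\Lambda)=1$, which is impossible. Hence $r=\rho$, $f=\chi$, and

$$\Lambda_0\cup\{v\}\subset\Lambda\cup\{w\},\qquad 2|w-v|+\Gamma(\Lambda)\le\Gamma(\Lambda_0).$$

If $w\ne v$, then $v\in\Lambda$, so every point of $\Lambda_0$ is within $|w-v|$ of $\Lambda$. This gives $\Gamma(\Lambda)\ge\Gamma(\Lambda_0)-|w-v|$, a contradiction. Thus $w=v$ and $\Lambda\supset\Lambda_0$. Since $\Gamma$ is strictly increasing on closed sets, $\Lambda=\Lambda_0$. ■

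*Theorem 5.1:* Let $m$ be a Borel function, continuous outside a closed set $S$. For almost every $(\lambda)$ $y\in D$ such that $v=m_D^{-1}(y)\notin S$, and every $0<R<M_S(v)$,

$$P\{|\hat v_n(y)-v|\le e^{-R\omega_n}\}\to1 .$$

The same holds for the error of $\hat\sigma\hat\rho\hat c_1\hat v_n(y)$ as an estimate of $\beta v$.

*Proof:* We compare the true and selected step functions by means of a band-limited test function which is large near $v$ and small on $S$.

*Step 1: reduction to finitely many gaps.* Put

$$S_\delta=\{x:\operatorname{dist}(x,S)\le\delta\text{ or }|x|\ge1/\delta\}.$$

For small $\delta$, this set is regular, omits $v$, and has finitely many gaps. As $\delta\downarrow0$, the functions $M_{S_\delta}$ increase. By Harnack's theorem, their limit is either infinite or a harmonic majorant of $|\mathrm{Im}\,z|$ in $\mathbb C\setminus S$. So we can fix $\delta$ with $M_{S_\delta}(v)>R$.

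Let $G=\mathbb R\setminus S_\delta$, and let $G_0$ be its component containing $v$. By Lemma 5.1, for large $n$, both $\chi$ and $\hat\chi$ are single steps in the same direction on the $\delta/2$-neighborhood of $G_0$. On the corresponding neighborhood of any other component, they are equal constants. We treat upward steps, the other case being symmetric.

*Step 2: the unknown noise level.* Denote the triples $(\rho_n,\chi,v)$ and $(\hat\rho,\hat\chi,\hat v)$ by $(\rho_\pm,\chi_\pm,v_\pm)$, ordered so that $\rho_+\ge\rho_-$. Put

$$\alpha=\rho_-/\rho_+\to1,\qquad\varsigma^2=\alpha^{-2}-1\to0,\qquad f=\chi_+-T_\alpha\chi_- .$$

Then $|f|\le1$ and $T_{\rho_+}f=T_{\rho_+}\chi_+-T_{\rho_-}\chi_-$. Its Hermite coefficients of order above $d$ have norm at most $2\rho_+^d=o(\tau_n)$. By (3.1) and (5.1), for large $n$,

$$\|T_{\rho_+}f\|_{L^2(\gamma)}\le2\tau_n. \tag{5.2}$$

Since $0\le T_\alpha\chi_-\le1$, we also have

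$$(x-v_+)f(x)\ge0\quad\text{on }G_0. \tag{5.3}$$

Now $T_\alpha\chi_-(x)=E\chi_-(\alpha(x+\varsigma\xi))$. Step 1 and the Gaussian tail bound give

$$\sup_{G\setminus G_0}|f|\le Ce^{-c/\varsigma^2}, \tag{5.4}$$

where the exponential means zero if $\varsigma=0$. Likewise, on $G_0$,

$$f(x)=1\{x>v_+\}-P\{x>v_-/\alpha-\varsigma\xi\}+O(e^{-c/\varsigma^2}).$$

Let $I\subset G_0$ be any fixed interval with $v$ in its interior. Integration yields

$$\begin{aligned}\int_If\,dx&=v_-/\alpha-v_++O(e^{-c/\varsigma^2}),\\ \int_I(x-v_+)f\,dx&=\tfrac12\big[(v_-/\alpha-v_+)^2+\varsigma^2\big]+O(e^{-c/\varsigma^2}).\end{aligned} \tag{5.5}$$

*Step 3: testing.* Let $G'$ be either $G_0$ or $G$, and write $M=M_{\mathbb R\setminus G'}(v)$. Assume for the moment that

$$e^{C\omega_n}\sup_{G'\setminus G_0}|f|\to0\quad\text{for every }C. \tag{5.6}$$

Take a small $\varepsilon>0$ and put $\Omega=(1-\varepsilon)\omega_n$. Let $B$ and $I$ be given by Lemma B.3 for the set $\mathbb R\setminus G'$. Put $F=B\psi_0$, with $\psi_0$ corresponding to $\rho_+$.

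By (5.2) and Lemma A.3, the integrals of $fF$ and $(x-v_+)fF$ over $\mathbb R$ tend to zero. Their parts over $\mathbb R\setminus G'$ are $O(e^{\varepsilon\Omega})$. Their parts over $G'\setminus G_0$ tend to zero by (5.6). Using (5.3) and $F\ge0$, we obtain

$$\Big|\int_{G_0}fF\,dx\Big|+\int_{G_0}|x-v_+||f|F\,dx\le Ce^{\varepsilon\Omega}. \tag{5.7}$$

The lower bound for $B$ on $I$ now gives

$$\int_I|x-v_+||f|\,dx\le Ce^{-(M-2\varepsilon)\Omega}. \tag{5.8}$$

On $G_0\setminus I$ we have $|x-v_+|\ge c$, so (5.7) also gives $|\int_IfF\,dx|\le Ce^{\varepsilon\Omega}$. Therefore

$$F(v_+)\Big|\int_If\,dx\Big|\le Ce^{\varepsilon\Omega}+\sup_I|F'|\int_I|x-v_+||f|\,dx\le Ce^{3\varepsilon\Omega}. \tag{5.9}$$

The remainders in (5.5) are negligible compared with $\varsigma^2$, and $1/\alpha-1\le\varsigma^2$. Thus (5.8) bounds $\varsigma^2$, and then (5.9) bounds the displacement:

$$\varsigma^2+|v_+-v_-|\le Ce^{-(M-4\varepsilon)(1-\varepsilon)\omega_n}. \tag{5.10}$$

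*Step 4: conclusion.* For $G'=G_0$, condition (5.6) is void, so (5.10) gives $\varsigma^2\le e^{-c\omega_n}$. By (5.4), condition (5.6) then holds for $G'=G$. Applying (5.10) to $G$ with $\varepsilon$ small enough, we find $R'>R$ such that

$$|\hat v-v|+|\hat\rho-\rho_n|\le e^{-R'\omega_n}$$

for large $n$. This holds along every sequence of outcomes satisfying (5.1), and hence with probability tending to one.

Finally, $\beta=\sigma_U\rho k_1/\|k\|$. The differences $\hat\sigma-\sigma_U$, $\rho_n-\rho$ and $\hat c_1-k_1/\|k\|$ are all $O_P(n^{-1/5})$. This proves the last assertion. ■

## VI. Examples

For $S=\mathbb R\setminus(a,b)$, we have $M_S(z)=\mathrm{Re}\sqrt{(z-a)(b-z)}$. Indeed, both functions vanish on $S$, are harmonic outside it, and differ from $|\mathrm{Im}\,z|$ by a bounded amount. The optimal rate for a branch on $(a,b)$, with nothing assumed elsewhere, is thus

$$\exp\Big\{-(1+o(1))\sqrt{\kappa(v-a)(b-v)\log n}\Big\}.$$

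Continuity of the branch suffices to attain it, and infinite differentiability does not improve it.

For the periodic set $S=\{x:A|\cos x|\le1\}$, $A>1$, the same argument gives $M_S(v)=\operatorname{arcosh}(A|\cos v|)$. In general, opening a further gap in a regular set, while keeping it regular, strictly increases $M_S(v)$. Continuity of $m$ on a remote interval therefore improves the rate at $v$, although $m$ never takes the value $y$ there.

For bounded $S$, we have $M_S=\infty$, since a positive harmonic function near infinity grows at most logarithmically. This covers the characteristic of Theorem 4.1. While the kernel estimate is arbitrarily slow for it, the error of $\hat v_n$ is $o_P(e^{-R\sqrt{\log n}})$ for every $R$.

## VII. Discussion

The derivation of the rate in [10] passes from a Lipschitz bound for $m_D^{-1}$ to one for the regression $E\{U_0|Y_1=\cdot\}$. These are known to be proportional only on $D$, and a neighborhood of $y\in D$ need not lie in $D$. Theorem 4.1 exploits this step. It does not contradict the consistency statement of [10], or the results for invertible characteristics in [8], [9].

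After thresholding the output, our problem is to locate a jump from blurred data. Goldenshluger, Tsybakov and Zeevi [7] obtain polynomial rates for blurs with polynomially decaying Fourier transform and signals smooth away from the jump. Boysen, Bruns and Munk [2] obtain $n^{-1/2}$ for step functions with finitely many jumps. Here the blur is Gaussian with unknown variance, and the signal is an arbitrary indicator on $S$. Arbitrary backgrounds under Gaussian blur also occur in Kotekal and Gao [13], whose lower bound matches Fourier transforms on a long interval. Equation (4.1) plays a similar role. Rates between logarithmic and polynomial are familiar from deconvolution of supersmooth densities [3], where they result from global smoothness.

Several of our tools come from earlier work. Assigning random values to many small cells is the device behind Devroye's slow-rate theorem [5]. Hermite moments of a transformed output are used by Damian *et al.* [4]. The diagonalization of a Gaussian kernel by rescaled Hermite functions is known from [20]. Lemma B.2 starts from the inequality of Beauchard, Jaming and Pravda-Starov [1] and supplies a pointwise exponent. Lemma B.3 adapts the construction of Faber polynomials to several intervals; compare Widom [19].

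## VIII. Conclusion

A unique preimage and a smooth branch do not ensure a polynomial rate in a Wiener system with inner noise. When discontinuities are allowed on a regular set, the best rate valid for all admitted characteristics is (1.1). Knowing the dynamics, the noise level or the set does not change its exponent.

Theorem 5.1 is pointwise in the characteristic, as are the statements of [10]. The lower bound holds along a subsequence for a fixed characteristic, and for all large $n$ in the integrated form of Lemma 4.1. We have not determined the optimal rate for nonregular sets, and we make no claim about the computational cost of the algorithm.

## Appendix A. The Wiener System

*Lemma A.1:* Replace $k_j$ by zero for $j>d$, and increase the noise variance by $t_d=\sigma_U^2\sum_{j>d}k_j^2$. The law of the observations changes by $o(1)$ in total variation, and the law of $(X_0,V_0)$ is unchanged. In the new system, an average $\bar f$ of at least $n/3$ consecutive terms $f(X_i,V_i)$ satisfies

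$$\operatorname{var}\bar f\le Cd\,Ef^2(X_0,V_0)/n. \tag{A.1}$$

*Proof:* Given the input, the $V_i$ are independent and normal in both systems. The expected Kullback–Leibler divergence of the old conditional law from the new one is $\frac{n+1}2\log(1+t_d/\sigma_Z^2)$, which tends to zero. The covariance matrix of $(X_0,V_0)$ is unchanged. In the new system, the sequence $(X_i,V_i)$ is $d$-dependent, which gives (A.1). ■

Put

$$s=(1-\rho^4)^{1/4},\qquad q=\frac{\rho^2}{1+s^2}.$$

Then $\log(1/q)=\operatorname{arcosh}\rho^{-2}$ and $\kappa=2/(s^2\log(1/q))$.

Let $h_l$ be the orthonormal Hermite functions in $L^2(\mathbb R)$, with $h_0(x)=\pi^{-1/4}e^{-x^2/2}$, and let $\psi_l(x)=s^{-1/2}h_l(x/s)$. We use the bounds $\|\psi_l\|_\infty\le C$ and $\|\psi_l\|_1\le C\sqrt{l+1}$. We also use Mehler's formula [17, Ch. 1], valid for $0<t<1$ and complex $x,x'$:

$$\sum_lt^lh_l(x)h_l(x')=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big\{-\frac{(1+t^2)(x^2+x'^2)-4txx'}{2(1-t^2)}\Big\}. \tag{A.2}$$

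*Lemma A.2:* If $\nu$ is a finite signed measure, or $d\nu=f\,dx$ with $f$ real and bounded, then

$$E\Big(\int\varphi(x-W_0)\,d\nu(x)\Big)^2=\frac{\sqrt{1-q^2}}{2s\sqrt\pi}\sum_lq^l\Big(\int\psi_l\,d\nu\Big)^2 .$$

*Proof:* The function $E[\varphi(x-W_0)\varphi(x'-W_0)]$ is the bivariate normal density with unit variances and correlation $\rho^2$. We have $2q/(1+q^2)=\rho^2$ and $(1-q^2)/(1+q^2)=s^2$. So, by (A.2), this density equals the displayed constant times $\sum_lq^l\psi_l(x)\psi_l(x')$. Integrate term by term, as the bounds on $\psi_l$ permit. ■

*Lemma A.3:* Let $r_n\to\rho$, and let $f=f^{(n)}$ satisfy $|f|\le1$ and $\|T_{r_n}f\|_{L^2(\gamma)}\le2\tau_n$. Define $s,q,\psi_l$ with $r_n$ in place of $\rho$. Fix $0<\varepsilon<1$ and put $\Omega=(1-\varepsilon)\omega_n$. If $B_n$ has spectrum in $[-\Omega,\Omega]$ and $\|B_n\|_2\le e^{C\Omega}$, then $\int f\psi_0B_n\,dx\to0$.

*Proof:* Let $N=\lfloor(1-\varepsilon)\log n/\log(1/q)\rfloor$. For $d\nu=f\,dx$ and parameter $r_n$, the left side in Lemma A.2 is $\|T_{r_n}f\|^2_{L^2(\gamma)}$. Hence

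$$\sum_{l\le N}\Big(\int f\psi_l\,dx\Big)^2\le Cq^{-N}\tau_n^2\le n^{-\varepsilon+o(1)}.$$

The generating function of the Hermite polynomials gives

$$e^{itx}\psi_0(x)=\sum_lb_l\psi_l(x),\qquad |b_l|^2=e^{-\mu}\mu^l/l!,\qquad\mu=s^2t^2/2 .$$

For $|t|\le\Omega$, we have $\mu\le(1-\varepsilon+o(1))N$, so $|b_l|\le e^{-cl}$ for $l>N$. Use the Cauchy–Schwarz inequality for $l\le N$ and the bound on $\|\psi_l\|_1$ for $l>N$. This shows that the Fourier transform of $f\psi_0$ is $O(n^{-c})$ on $[-\Omega,\Omega]$. By Plancherel's formula, the integral in the lemma is $O(n^{-c}\sqrt\Omega\,e^{C\Omega})=o(1)$. ■

## Appendix B. General Results

In this appendix, $S$ is regular and $M=M_S$ is extended by zero to $S$. Each $x_0\in S$ is an endpoint of a segment of length $\ell/2$ contained in $S$. Slit the disc $|z-x_0|<\ell/2$ along this segment, and let $\varpi(z)$ be the harmonic measure of the circle in the slit disc. Then $\varpi(z)\to0$ as $z\to x_0$, uniformly in $x_0$.

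*Lemma B.1:* We have $M(z)\le|\mathrm{Im}\,z|+C$. Moreover, $M(z)\to0$ uniformly as $\operatorname{dist}(z,S)\to0$. In particular, $M$ is continuous on $\mathbb C$.

*Proof:* Let $\Pi$ be the Poisson integral of $1_S$ in each half-plane, extended by zero to the gaps. At a point $x$ of a gap, its normal derivative into either half-plane is

$$\frac1\pi\int_S\frac{dt}{(t-x)^2}\ge c_0>0,$$

by regularity. Hence $|\mathrm{Im}\,z|+(1-\Pi)/c_0$ is a superharmonic majorant of $|\mathrm{Im}\,z|$ outside $S$. This proves the first assertion.

The function $M$ is the increasing limit, as $r\to\infty$, of the Dirichlet solutions in $\{|z|<r\}\setminus S$ with boundary values $|\mathrm{Im}\,z|$. In each slit disc, these are eventually at most $C\varpi$. So is $M$. ■

We need the following case of [1, Theorem 2.1(iii)]. If a measurable set $S$ meets every interval of some fixed length in measure bounded away from zero, then

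$$\|F\|_2\le Ce^{C\sqrt N}\|F\|_{L^2(S)} \tag{B.1}$$

for all $N$ and all $F\in\operatorname{span}(h_0,\dots,h_N)$. Regular sets satisfy the hypothesis. By scaling, (B.1) also holds on $\mathcal H_N=\operatorname{span}(\psi_0,\dots,\psi_N)$.

*Lemma B.2:* Let $\Omega=\sqrt{2N}/s$. Fix $\varepsilon>0$ and an interval $[a,b]$. For large $N$, every $F\in\mathcal H_N$ with $\|F\|_{L^2(S)}=1$ satisfies

$$|F|\le e^{\varepsilon\Omega}\ \text{ on }S,\qquad |F|+|F'|\le e^{(M+\varepsilon)\Omega}\ \text{ on }[a,b].$$

*Proof:* In (A.2), take $x=z$, $x'=\bar z$ and $t=e^{-\tau}$, where $\tau=(1+|\mathrm{Im}\,z|)\sqrt{2/N}$. Since $\coth(\tau/2)\le1+2/\tau$, we get

$$\sum_{l\le N}|h_l(z)|^2\le CN^{1/4}\exp\big\{\sqrt{2N}\,(1+2|\mathrm{Im}\,z|)+|\mathrm{Im}\,z|^2\big\}.$$

Together with (B.1), this gives

$$\log|F(z)|\le\Omega(|\mathrm{Im}\,z|+C)+C|\mathrm{Im}\,z|^2. \tag{B.2}$$

For $x_0\in S$, the primitive $\int_{x_0}^zF$ has modulus at most $\sqrt{\ell/2}$ on the slit and at most $e^{C\Omega}$ in the disc. By the maximum principle, its modulus is at most $Ce^{C\Omega\varpi(z)}$. Cauchy's estimate on a small circle about $x_0$ proves the first assertion.

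The function $\Omega^{-1}\log|F|-M$ is subharmonic in $\{|z|<r\}\setminus S$. For large $N$, it is at most $\varepsilon$ on $S$. By (B.2), for large $N$, it is bounded on $|z|=r$ by a constant independent of $r$. Since $S$ contains a segment, the harmonic measure of this circle tends to zero on bounded sets as $r\to\infty$. Thus $|F|\le e^{(M+2\varepsilon)\Omega}$ in a fixed complex neighborhood of $[a,b]$ for large $N$. As $\varepsilon$ is arbitrary, Cauchy's estimate and the continuity of $M$ give the second assertion. ■

*Lemma B.3:* Let $S$ have finitely many gaps, let $v\in\mathbb R\setminus S$, and let $\varepsilon>0$. There is an interval $I\subset\mathbb R\setminus S$, with $v$ in its interior, such that for every large $\Omega$ some function $B\ge0$ on $\mathbb R$ has the following properties.

1. Both $B$ and $xB$ have spectrum in $[-\Omega,\Omega]$, and their $L^2$ and $L^\infty$ norms are at most $e^{C\Omega}$.
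2. $B\le e^{\varepsilon\Omega}$ on $S$.
3. $B\ge e^{(M(v)-\varepsilon)\Omega}$ and $|B'|\le e^{(M(v)+\varepsilon)\Omega}$ on $I$.

*Proof:* Put $t=\Omega/2-1$. Choose points $x_1,\dots,x_J$, one in each bounded component of $S$, and a point $x_0$ in an unbounded component. There are $\theta_j\in[0,1)$ such that the harmonic function

$$tM(z)+\sum_{j=1}^J\theta_j\log|z-x_j|-(J+2)\log|z-x_0|$$

has flux in $2\pi\mathbb Z$ around every bounded component. It therefore equals $\log|\Phi|$ for some $\Phi$ holomorphic in $\mathbb C\setminus S$.

Take $0<\epsilon<\min(\varepsilon,M(v))/4$. By Lemma B.1, there is $\delta>0$ such that $M\le\epsilon$ within distance $\delta$ of $S$. Let $\zeta:\mathbb C\to[0,1]$ be smooth with bounded gradient, equal to zero within $\delta/2$ of $S$ and to one beyond distance $\delta$.

The function $\Phi\bar\partial\zeta$ is supported in a horizontal strip and is bounded by $Ce^{\epsilon t}(1+|z|)^{-2}$. Its convolution over $\mathbb C$ with $1/(\pi z)$ is therefore bounded by $Ce^{\epsilon t}$. Subtracting this convolution from $\zeta\Phi$ gives an entire function $A$. It satisfies

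$$|A|\le Ce^{t(M+\epsilon)}\ \text{ on }\mathbb C,\qquad |A|\ge ce^{tM}-Ce^{\epsilon t}\ \text{ near }v .$$

Define

$$B(z)=A(z)\,\overline{A(\bar z)}\,\Big(\frac{\sin(z-v)}{z-v}\Big)^2 .$$

By Lemma B.1, $B$ has exponential type at most $2t+2=\Omega$, and $0\le B(x)\le e^{C\Omega}/(1+x^2)$ on the real line. The Paley–Wiener theorem gives property 1. Property 2 holds because $M=0$ on $S$. For a small enough $I$, property 3 follows from the bounds on $A$, the continuity of $M$, and Cauchy's estimate. ■
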